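# Testing Takes Half the Rounds: Community Detection under Local Edge Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local edge differential privacy allows a network to be analyzed while each user keeps its adjacency list to itself. However, its standard mechanism, randomized response, erases the communities of a stochastic block model unless the average degree is of order $\sqrt n$. In this paper, we determine how far each round of interaction lowers this requirement, at a constant privacy budget and up to logarithmic factors. Under the common convention that each pair of users is reported by its later endpoint, we show that $r$ rounds can test for the presence of two communities if and only if the average degree exceeds $n^{1/(2r+1)}$. Recovering the communities is possible if and only if the degree exceeds $n^{1/(r+1)}$, with or without this convention. Testing therefore takes half as many rounds as recovery, although the two tasks have the same threshold without privacy. In particular, one round suffices for testing at degree $n^{1/3}$, where randomized response fails.

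## 1 Introduction

Local edge differential privacy [5, 10, 18] protects the relationships in a network without a trusted curator. Each user sees only its own adjacency list and publishes randomized messages, whose distribution is almost unaffected by any single edge. The usual mechanism is randomized response, which flips every potential edge independently. Its weakness is that it buries a sparse graph under a dense one.

Community detection makes this cost visible. Without privacy, the two communities of a stochastic block model on $n$ vertices can be found at constant average degree [11, 13]. After randomized response, spectral clustering needs average degree above $\sqrt n$ [9]. One may hope to do better by releasing other functions of the list, or by letting users respond to earlier messages. Every round requires the users to be contacted again, so the natural question is how dense the graph must be when $r$ rounds are available.

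There are two versions of this question. In *testing*, the analyst decides whether communities exist. In *recovery*, the analyst labels the users. Without privacy, both become possible at the same threshold [11, 13]. We show that privacy separates them by a polynomial factor for every fixed $r$. Our contributions are as follows:

- We give an $r$-round mechanism with pure privacy that tests for communities at average degree $n^{1/(2r+1)}\log^6 n$ and recovers them at degree $n^{1/(r+1)}\log^6n$ (Section 3). Each user speaks at most once.
- Our main result is the matching lower bound for testing (Theorem 3). It holds for every protocol in which each pair is read by its later endpoint, the convention of [9, 10]. Users may speak in every round, and their messages may be arbitrary and adaptively chosen.
- We prove the matching lower bound for recovery, even when both endpoints read each pair (Theorem 4). The gap between the two tasks therefore holds in the unrestricted model too. The optimality of the testing exponent in that model remains open.
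- For degree $n^\alpha$ with $1/\alpha$ not an integer, we obtain the exact number of rounds needed for each task under the same convention (Corollary 1).

## 2 Background and Local Edge Privacy

This section defines the graph model, the protocols and the two tasks.

### 2.1 Notation

We write $|x|$ for the Euclidean norm, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. For a set $T$, let $x_T=\prod_{j\in T}x_j$. Total variation distance, relative entropy and mutual information are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. The number of rounds $r\ge1$, the budget $\epsilon>0$ and the bias $\gamma\in(0,1)$ are fixed, and constants may depend on them. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

### 2.2 Stochastic Block Model

**Definition 1 (Block Model).** Let $1\le d\le n/2$ and $p=d/n$. Under $P$, the labels $\sigma\in\{\pm1\}^n$ are uniform, and each pair is independently an edge ($A_{ij}=A_{ji}=1$) with probability $p(1+\gamma\sigma_i\sigma_j)$. Under the null model $Q$, each pair is independently an edge with probability $p$.

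The parameters $d$ and $\gamma$ are known to the analyst.

### 2.3 Local Edge Privacy

In an $r$-round protocol, user $i$ holds row $i$ of $A$. In each round, all users simultaneously publish messages. A message may depend on the sender's row and private coins, on earlier rounds, and on public coins. Let $Z^t$ be the transcript after $t$ rounds, and let $Z=Z^r$.

**Definition 2 (Local Edge Privacy, [5, 6]).** A protocol is $\epsilon$-private if adding or removing one edge changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.

**Definition 3 (Ordered Protocol).** A protocol is *ordered* if user $i$ reads only the entries $A_{ij}$ with $j<i$.

The lower bounds use privacy only through the following fact.

**Fact 1.** Conditionally on the earlier rounds, changing one entry of a user's row changes the density of its next message by a factor of at most $e^{2\epsilon}$.

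Indeed, this conditional density is a ratio of two marginal densities of the transcript.

### 2.4 Testing and Recovery

A protocol *tests* if some function of $Z$ distinguishes $P$ from $Q$ with both error probabilities $o(1)$. It *recovers* if some estimate $\hat\sigma(Z)\in\{\pm1\}^n$ satisfies $|\langle\hat\sigma,\sigma\rangle|=(1-o(1))n$ with high probability under $P$. Our lower bounds exclude even a constant advantage over guessing.

## 3 Private Mechanisms for Testing and Recovery

We first explain why randomized response is the wrong mechanism for testing.

**Example 1.** After randomized response, the likelihood ratio of $P$ to $Q$ has second moment $\mathbb E\prod_{j<i}(1+c\tau_i\tau_j)$, where $\tau$ is a vector of uniform signs and $0\le c=O(p^2)$. This is at most $\mathbb E\exp(c(\sum_i\tau_i)^2)$, which tends to 1 when $d=o(\sqrt n)$. So no test succeeds in that range.

Suppose instead that each user releases about $d$ noisy random projections of its row, using the same directions as everyone else. The row has about $d$ edges, so the privacy noise is comparable to the sampling noise. The released vectors have means $\pm\theta$, with $|\theta|^2$ of order $d^2/n$. To classify a user we need $|\theta|\gg1$. To see $\theta\theta^\top$ in the sample covariance we need only $|\theta|^2\gg\sqrt{d/n}$, that is, $d\gg n^{1/3}$. ∎

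The mechanism below repeats this step, taking the vectors released by one group as the directions for the next. Each round multiplies $|\theta|^2$ by about $d$. To obtain pure privacy, we condition the Gaussian mechanism on a public convex set, which turns it into an exponential mechanism [12].

**Algorithm 1 (Private Block Power Method).** Let $n_0=\lceil n/\log n\rceil$, $m=\lceil d\rceil$ and $\beta=1/(\sqrt m\log^2n)$. Split the users into consecutive groups $V_0,\dots,V_r$, with $|V_t|=n_0$ for $t<r$.

1. Draw public vectors $x_j\sim\mathcal N(0,I_m)$ for $j\in V_0$.
2. In round $t$, each $i\in V_t$ computes $s_i=\sum_{j\in V_{t-1}}(A_{ij}-p)x_j$. It publishes a sample $x_i$ from $\mathcal N(\beta s_i,I_m)$ conditioned on
$$\mathcal K_t=\{y:\ \beta|\langle y,x_j\rangle|\le\epsilon/2\ \text{ for all } j\in V_{t-1}\}.$$
Let $X_t$ be the matrix with rows $x_i$, $i\in V_t$.
3. *To test*, declare that communities exist if
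$$\lambda_{\max}\Big(|V_r|^{-1}X_r^\top X_r-I_m-\beta^2p(1-p)X_{r-1}^\top X_{r-1}\Big)\ge\sqrt{d/n}\,\log n .$$
4. *To recover*, label $V_r$ by the signs of the top left singular vector of $X_r$, and label the other users arbitrarily.

**Theorem 1.** Algorithm 1 is an ordered, $\epsilon$-private, $r$-round protocol.

The next theorem gives its utility. If the degree is larger than needed, each user first deletes its edges independently at a common rate.

**Theorem 2.** After such thinning, Algorithm 1 tests whenever $d\ge n^{1/(2r+1)}\log^6n$, and recovers whenever $d\ge n^{1/(r+1)}\log^6n$.

Both proofs are in Appendix A.1.

## 4 Lower Bounds

### 4.1 Testing

**Theorem 3.** There is a constant $C_1$ such that, if $d^{2r+1}\le n/(\log n)^{C_1}$, every ordered $\epsilon$-private $r$-round protocol satisfies $\mathrm{TV}(P_Z,Q_Z)=o(1)$.

The proof, in Appendix A.2, has two stages. First, we show that after $r-1$ rounds the transcript is essentially distributed as under $Q$, and that the labels given the transcript have the form $\sigma\approx B\eta$. Here $\eta$ is a martingale difference sequence, and $B$ is a matrix determined by the transcript, with $\|B\|^2$ at most about $d^{r-1}$. Thus the information acquired, which can be of order $d^r$, cannot be concentrated in one direction. Second, we use this spread to bound the second moment of the likelihood ratio of the last round.

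### 4.2 Recovery

**Theorem 4.** Every $\epsilon$-private $r$-round protocol, ordered or not, satisfies $I(\sigma;Z)=O(d^{r+1})$. Hence every estimate satisfies $\mathbb E\langle\hat\sigma,\sigma\rangle^2/n^2=O(d^{r+1}/n)$.

The proof is in Appendix A.3. Theorems 2–4 together determine the round complexity.

**Corollary 1.** Let $d=n^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, and let $R=\lfloor1/\alpha\rfloor$. For ordered $\epsilon$-private protocols, recovery takes exactly $R$ rounds and testing takes exactly $\lceil R/2\rceil$ rounds.

## 5 Discussion

**The factor of two.** After $r$ multiplications by a matrix, inner products between the resulting vectors count closed walks of length $2r$. A test can use these inner products, whereas the label of one user must be read from that user's own vector. The same doubling underlies the Lanczos method. Theorem 3 shows that nonlinear messages and repeated participation give no further polynomial gain.

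**Pairs read by both endpoints.** The proof of Theorem 3 uses the ordering to factor the likelihood over users and to sample the labels one at a time. We have not extended it to unordered protocols. Theorems 1, 2 and 4 apply to the unrestricted model as stated.

**Other parameters.** We have not optimized the logarithmic factors. Our statements do not cover a growing number of rounds or a vanishing privacy budget.

## 6 Related Work

The closest work is that of Hehir, Slavković and Niu [9], who analyze spectral clustering after randomized response and obtain consistency above degree $\sqrt n$. Seif et al. [19] study exact recovery, including from randomized response, and Chakraborty, Chatterjee and Nandy [2] study minimax membership estimation under local edge privacy. Mukherjee and Suppakitpaisarn [14] use interactive power iteration to cluster general graphs of minimum degree about $\sqrt n$. In comparison, we treat the number of rounds as the resource, and we give lower bounds for arbitrary functions of the adjacency list. With a trusted curator, constant degree suffices for weak recovery [3].

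For subgraph counting, Eden et al. [6] prove one-round and interactive lower bounds, and Chen and Peng [4] show that a second round gives a polynomial improvement. In our problem every additional round gives one.

Algorithm 1 is a form of the noisy power method [8], and Simchowitz, El Alaoui and Recht [20] prove related lower bounds for exact matrix–vector queries. Our proof of Theorem 4 uses two information inequalities from the work of Hadar, Liu, Polyanskiy and Shayevitz [7] on interactive correlation estimation. Lemma 3 is a standard bound on vector-valued chaos [1], which we prove in the form we need.

## 7 Conclusion

We determined the degrees at which $r$ rounds of ordered, locally private communication can test for communities and recover them. The exponents are $1/(2r+1)$ and $1/(r+1)$, and one mechanism attains both. Whether reading each pair at both endpoints can improve the first exponent is left for future work.

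## Appendix A: Proofs

We use the following standard inequalities.

- *Matrix Bernstein* [21]. Let $M_i$ be independent centered $a\times b$ matrices with $\|M_i\|\le L$, and let $v$ bound both $\|\sum\mathbb EM_iM_i^\top\|$ and $\|\sum\mathbb EM_i^\top M_i\|$. Then $\Pr[\|\sum M_i\|\ge x]\le(a+b)e^{-x^2/(2v+2Lx/3)}$.
- *Rudelson's inequality* [22, Theorem 5.48]. For $k$ independent vectors $x_i$ with second moment matrix $\Sigma$, we have $\mathbb E\|k^{-1}\sum x_ix_i^\top-\Sigma\|\le\max(\|\Sigma\|^{1/2}\delta,\delta^2)$, where $\delta^2=Ck^{-1}\log k\cdot\mathbb E\max_i|x_i|^2$.
- *Hypercontractivity* [15]. A polynomial $f$ of degree $k$ in uniform signs satisfies $\|f\|_q\le q^{k/2}\|f\|_2$ for $q\ge2$.
- *Azuma's inequality in Hilbert space* [16]. A martingale started at 0, with increments of norm at most $c_j$, ends at norm above $x(\sum c_j^2)^{1/2}$ with probability at most $2e^{-x^2/2}$.
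- *Pisier's inequality* [17]. A locally Lipschitz function of a standard Gaussian vector satisfies $\|\Phi-\mathbb E\Phi\|_q\le C\sqrt q\,\||\nabla\Phi|\|_q$ for $q\ge 2$.

### A.1 Private Block Power Method

**Proof of Theorem 1.** The density of $x_i$ is proportional to $\exp(-|y|^2/2+\beta\langle y,s_i\rangle)$ on $\mathcal K_t$. Changing $A_{ij}$ changes $s_i$ by $\pm x_j$. This changes the unnormalized density and its integral by a factor of at most $e^{\epsilon/2}$ each. Every pair is read at most once, by its later endpoint. Thinning preserves the guarantee, since the guarantee holds for each outcome of the thinning coins. ∎

**Proof of Theorem 2.** By thinning, assume that $d=n^{1/(2r+1)}\log^6n$ for testing, and that $d^{r+1}=n\log^{6r}n$ for recovery. Let $g=\beta\gamma pn_0=\Theta(\sqrt d/\log^3n)$. Then $g\to\infty$, and
$$\frac{g^{2r}m}{n_0}=\Theta\big(\sqrt{d/n}\,\log^4n\big)\ \text{ for testing},\qquad \frac{g^{2r}m}{n_0}=\Theta(\log n)\ \text{ for recovery}.\tag{1}$$

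We first analyze the process without the conditioning on $\mathcal K_t$. The null model is the case $\gamma=0$. Let $\sigma_{(t)}$ be the labels of $V_t$, and let $W_t$ be the $V_t\times V_{t-1}$ block of $A-\mathbb E[A\mid\sigma]$. With $G_t$ a standard Gaussian matrix,
$$X_t=\sigma_{(t)}\theta_t^\top+\Xi_t,\qquad\theta_t=\beta\gamma p\,X_{t-1}^\top\sigma_{(t-1)},\qquad\Xi_t=\beta W_tX_{t-1}+G_t .$$
We claim that with high probability, for $0\le t<r$,
$$\max_{j\in V_t}|x_j|=O(\sqrt m),\qquad\|X_t\|=O(\sqrt{n_0}),\qquad|\theta_{t+1}|^2=(1+o(1))\,g^{2t+2}m/n_0.\tag{2}$$

For $t=0$ these are standard Gaussian bounds. Assume (2) for $t-1$, and condition on the labels and the earlier messages. Matrix Bernstein gives $\|W_t\|=O(\sqrt{d\log n})$, so $\|\Xi_t\|=O(|V_t|^{1/2})$. Each row of $\beta W_tX_{t-1}$ is a sum of independent centered vectors of norm $O(1)$, with total variance $O(m/\log^5n)$. So the largest squared row norm of $\Xi_t$ is $O(m)$, both with high probability and in expectation. These bounds also hold for $t=r$.

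If $t<r$, then $|\theta_t|=o(1)$ by (1), which gives the first two claims. For the third, write $X_t^\top\sigma_{(t)}=n_0\theta_t+\Xi_t^\top\sigma_{(t)}$. The last term has expected squared norm $O(n_0m)$. Under $P$ this is negligible compared with $n_0^2|\theta_t|^2\sim g^{2t}n_0m$. Under $Q$ all the $\theta_t$ vanish. This proves (2).

Next we remove the conditioning. For $i\in V_t$ and $j\in V_{t-1}$, the signal and Gaussian parts of $\langle x_i,x_j\rangle$ are $O(\sqrt{m\log n})$. The remaining part, $\beta\sum_k(W_t)_{ik}\langle x_k,x_j\rangle$, has terms of size $O(\sqrt m)$ and variance at most $2p\beta^2\|X_{t-1}\|^2|x_j|^2=O(m)$. So with high probability all these inner products are $O(\sqrt m\log n)=o(1/\beta)$. If the conditioning is implemented by rejection sampling, every first draw is then accepted, and the two processes coincide.

*Testing.* Condition on the labels and vectors of $V_0,\dots,V_{r-1}$. The vectors $x_i$, $i\in V_r$, are then i.i.d. with second moment matrix
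$$I_m+\beta^2p(1-p)X_{r-1}^\top X_{r-1}+\theta_r\theta_r^\top-\beta^2\gamma^2p^2X_{r-1}^\top X_{r-1}.$$
This matrix has norm $O(1)$. Under $Q$ its last two terms vanish. Under $P$ the last term has norm $O(g^2/n_0)=o(|\theta_r|^2)$. By Rudelson's inequality, the expected sampling error is $O(\sqrt{d\log n/n})$. By (1), the test is correct with high probability under both models.

*Recovery.* The rank-one part of $X_r$ has norm $\Theta(\sqrt{n\log n})$, while $\|\Xi_r\|=O(\sqrt n)$. So the top left singular vector is within $o(1)$ of $\pm\sigma_{(r)}/|V_r|^{1/2}$. Its signs agree with $\pm\sigma_{(r)}$ on all but $o(n)$ users, and $|V_r|=(1-o(1))n$. ∎

### A.2 Lower Bound for Testing

Fix the public coins, and put $\kappa=d^{2r+1}/n$. In this subsection, $a\lesssim b$ means $a\le(\log n)^Cb$ for large $n$, with $C$ depending only on $r$ and $\epsilon$. We choose $C_1$ last, so that each of the finitely many bounds of the form $a\lesssim\kappa$ gives $a=o(1)$.

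**Likelihoods.** Let $\xi_{ij}=\gamma(A_{ij}-p)/(1-p)$ for $j<i$, and $\xi_{ij}=0$ otherwise. Let $\xi_i$ be row $i$ of $\xi$, and let $\mathbb E_t=\mathbb E_Q[\,\cdot\mid Z^t]$. Under $Q$, the rows of $\xi$ are independent given $Z^t$, and so are the messages $z_1,\dots,z_n$ of round $t+1$. The law of row $i$ given $Z^{t+1}$ depends only on $Z^t$ and $z_i$.

By Fact 1, an edge is present with probability at most $e^{2r\epsilon}p$ given $Z^t$ and all other pairs. So the conditional mean of $|\xi_{ij}|$ is at most $C_0p$, for a constant $C_0$. As $|\xi_{ij}|\le1$,
$$\mathbb E_t|\xi_{i,T}\,\xi_{i,T'}|\le(C_0p)^{|T\cup T'|}.\tag{3}$$

Define the multilinear polynomial
$$F_i^t(x)=\mathbb E_t\prod_{j<i}(1+x_j\xi_{ij})=\sum_T(\mathbb E_t\xi_{i,T})\,x_T .$$
It is positive on the cube, and it is a $Q$-martingale in $t$. The likelihood ratio of $Z^t$ given $\sigma$, relative to $Q$, is $\prod_iF_i^t(\sigma_i\sigma)$. Let $F^t_{i,k}$ be the part of degree $k$, let $E_i^t$ be the even part, and let $\mu_i^t$ be the odd part divided by $E_i^t$. Then
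$$F_i^t(\sigma_i\sigma)=E_i^t(\sigma)\,(1+\sigma_i\mu_i^t(\sigma)).$$

Since $\mu_i^t$ depends only on $\sigma_1,\dots,\sigma_{i-1}$, the product
$$\nu_t(\sigma)=\prod_i\frac{1+\sigma_i\mu_i^t(\sigma)}2$$
is a probability distribution. Under $\nu_t$, the coordinates of $\eta=\sigma-\mu^t(\sigma)$ are martingale differences bounded by 2. So for every fixed matrix $H$,
$$\nu_t\big(|H\eta|> x\|H\|_F\big)\le2e^{-x^2/8}.\tag{4}$$
Let $R_t$ be the law of $(\sigma,Z^t)$ obtained by drawing $Z^t$ from $Q$ and then $\sigma$ from $\nu_t$. Let $P_t$ be the law of the same pair under $P$.

A user's earlier messages can increase the conditional variance of its row in some directions. The first lemma confines this increase.

**Lemma 1.** There is a matrix $\Omega_i^t\succeq0$, determined by the law of row $i$ given $Z^t$, such that $\Omega_i^0=0$, $\operatorname{tr}\Omega_i^t\lesssim d^2/n$ and $\mathbb E_t\xi_i\xi_i^\top\preceq2C_0pI+\Omega_i^t$.

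*Proof.* Let $U$ be an independent uniform subset of the coordinates. Put $\lambda_j=\mathbb E_t[\xi_{ij}\mid U,(\xi_{ik})_{k\in U}]$ for $j\notin U$, and $\lambda_j=0$ otherwise. Then $|\lambda_j|\le C_0p$. Take $\Omega_i^t=32\,\mathbb E_t\lambda\lambda^\top$.

For a vector $v$, let $s=\mathbb E_t\langle v,\xi_i\rangle^2$ and $s_0=\sum_jv_j^2\,\mathbb E_t\xi_{ij}^2\le C_0p|v|^2$. We may assume $s>2s_0$. The variable $Y=\sum_{j\in U}v_j\xi_{ij}$ satisfies $\mathbb E_tY^2=(s+s_0)/4\le s/2$ and $\mathbb E_t[Y\langle v,\lambda\rangle]=(s-s_0)/4\ge s/8$. Cauchy–Schwarz gives $s\le32\,\mathbb E_t\langle v,\lambda\rangle^2$. ∎

Let $N_t=\mathbb E_t\xi$, which is strictly lower triangular, and let $B_t=(I-N_t)^{-1}$. Let $S_{t,k}$ be the matrix indexed by $k$-element sets, with entries $\sum_i\mathbb E_t\xi_{i,T}\xi_{i,T'}$. We call $Z^t$ *regular* if
$$\|B_t\|^2\lesssim d^t,\quad\|B_t-I\|_F^2\lesssim d^{t+1},\quad\|S_{t,1}\|\lesssim d,\quad\|S_{t,2}\|\lesssim\frac{d^2}n,\quad\|S_{t,4}\|\lesssim\frac{d^{11/2}}{n^3}.$$

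**Lemma 2.** For $t\le r-1$, the transcript $Z^t$ is regular with high probability under $Q$.

*Proof.* For $t=0$, we have $B_0=I$, and $S_{0,k}$ is diagonal with entries at most $n(C_0p)^k$. Now let $t\ge1$, so that $r\ge2$ and $n\ge d^5$.

Put $\Delta=N_t-N_{t-1}$. Jensen's inequality and matrix Bernstein give $\mathbb E\|\Delta\|\le2\,\mathbb E\|\xi\|\lesssim\sqrt d$. By (3), $\|N_t\|_F\le C_0d$. Given $Z^{t-1}$ and the round-$t$ message of user $i$, the entry $(N_t\Delta)_{ik}=\sum_{j<i}(N_t)_{ij}\Delta_{jk}$ is a sum of independent centered terms of size $O(p^2)$. So $\mathbb E\|N_t\Delta\|_F^2=O(d^4/n)$. By Markov's inequality, these bounds hold with high probability up to a factor $\log n$.

We have
$$(I-N_t)(I+\Delta)=I-N_{t-1}-N_t\Delta .$$
By induction, $\|B_{t-1}\|^2\|N_t\Delta\|^2\lesssim d^{t+3}/n\le\kappa$. So the inverse $\tilde B$ of the right side has norm at most $2\|B_{t-1}\|$. The first two bounds follow from $B_t=(I+\Delta)\tilde B$ and $B_t-I=(N_t+N_t\Delta)\tilde B$.

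Reveal the messages one at a time. By (3), an entry of $S_{t,k}-S_{0,k}$ is a martingale with at most $rn$ increments, each of size at most $2(C_0p)^{|T\cup T'|}$. By Azuma's inequality, with high probability every entry is $\lesssim\sqrt n\,p^{|T\cup T'|}$, for all $k\le4$. The absolute row sums are then $\lesssim\sqrt n\,p^kd^k$. Hence $\|S_{t,k}\|\lesssim np^k(1+d^k/\sqrt n)$, and $n\ge d^5$ gives the last three bounds. ∎

**Lemma 3.** Let $X(\sigma)=\sum_{|T|=k}v_T\sigma_T$, where the $v_T$ are vectors in a Hilbert space with Gram matrix $M$. For uniform $\sigma$ and $q\ge2$,
$$\big\||X|\big\|_q^2\le C_k\big(q^k\|M\|+q^{k-1}\operatorname{tr}M\big).$$

*Proof.* For a standard Gaussian vector $y$, we have $X(\sigma)=(\pi/2)^{k/2}\,\mathbb E[X(y)\mid\operatorname{sign}y=\sigma]$. So it suffices to bound $X(y)$. Let $\Phi_l(y)$ be the supremum of $|\nabla^lX(y)[h_1,\dots,h_l]|$ over unit vectors $h_1,\dots,h_l$. Then $|\nabla\Phi_l|\le\Phi_{l+1}$, and Pisier's inequality gives $\|\Phi_l\|_q\le\mathbb E\Phi_l+C\sqrt q\,\|\Phi_{l+1}\|_q$. Comparison with the Hilbert–Schmidt norm gives $\mathbb E\Phi_l\le C_k(\operatorname{tr}M)^{1/2}$. Finally, $\Phi_k$ is a constant of size at most $C_k\|M\|^{1/2}$. Iterate from $l=0$. ∎

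**Typical labels.** Put $I_0=1$ and $I_t=d^{t+1}$ for $t\ge1$. Given a regular $Z^t$ with $t\le r-1$, we call $\sigma$ *typical* if:

- **(T1)** $|\mu^t(\sigma)|^2\lesssim I_t$ and $\log(2^n\nu_t(\sigma))\lesssim I_t$;
- **(T2)** $|F^t_{i,k}(\sigma)|^{2/k}\lesssim d^{t+2}/n$ for all $i$ and all $k\ge1$;
- **(T3)** $\sigma^\top\Omega_i^t\sigma\lesssim d^{t+1}/n$ for all $i$.

The hidden factors are fixed inductively in Lemma 5. At $t=0$ every $\sigma$ is typical.

Write $\mu^t(\sigma)=N_t\sigma+\rho$. Since $d^{t+2}/n\le d^{r+1}/n\le\kappa/d$, summing (T2) over $k$ gives
$$F_i^t(\pm\sigma)\ge\tfrac12,\qquad|E_i^t(\sigma)-1|\lesssim\kappa/d,\qquad\mu_i^t(\sigma)^2\lesssim d^{r+1}/n.\tag{5}$$
It also gives $\rho_i^2\lesssim(d^{r+1}/n)^3$, so that $|\rho|^2\lesssim d^{3r+3}/n^2\le\kappa^2$. Therefore (T2) implies
$$\sigma=B_t(\eta+\rho),\qquad|\rho|\le1.\tag{6}$$

We now consider the next round. For functions of $z_i$, the symbols $\|\cdot\|_q$, $\|\cdot\|=\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the law of $z_i$ under $Q$ given $Z^t$. Let $\delta_{i,k}=F_{i,k}^{t+1}-F_{i,k}^t$, and let $u^2=d^2I_t/n$. Checking $t=0$ and $t\ge1$ separately gives
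$$u^2\le\min(d^{t+3}/n,\ \kappa/d).\tag{7}$$

**Lemma 4.** Let $Z^t$ be regular, with $t\le r-1$. There are $q\ge\log n$ and a set $G$ of typical labelings, omitting only $o(1)$ of their $\nu_t$-mass, on which
$$\|F^{t+1}_{i,k}(\sigma)\|_q^{2/k}\lesssim u^2\quad\text{for all } i \text{ and } k\ge1,\tag{8}$$
$$\sum_i\|\delta_{i,1}(\sigma)\|^2\lesssim d^{t+2},\qquad\sum_i\|\delta_{i,2}(\sigma)\|^2\lesssim\frac{d^{2t+4}}n,\qquad\sum_i\Big\|\sum_{k\ge4\text{ even}}\delta_{i,k}(\sigma)\Big\|^2\lesssim\frac\kappa d.\tag{9}$$

*Proof.* Choose $q$ with $\log n\le q\lesssim I_t$ such that $2^n\nu_t\le e^q$ on typical labelings. If $f$ has $L^q$ norm at most $a$ under uniform signs, Markov's inequality gives
$$\nu_t(\sigma\text{ typical},\ |f(\sigma)|>e^4a)\le e^{-3q}\le n^{-3}.\tag{10}$$
For $f(\sigma)=\|F_{i,k}^{t+1}(\sigma)\|_q$, hypercontractivity and (3) allow $a=(qnC_0^2p^2)^{k/2}$. A union bound over $i$ and $k$ proves (8).

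The vector $(\delta_{i,k}(\sigma))_i$ has the form in Lemma 3. Its Gram matrix $M_k$ satisfies $M_k\preceq S_{t,k}$ by Jensen's inequality, and $\operatorname{tr}M_k\le n(nC_0^2p^2)^k$ by (3). By (10), for $k\in\{1,2,4\}$ we may therefore require
$$\sum_i\|\delta_{i,k}(\sigma)\|^2\lesssim I_t^k\|S_{t,k}\|+I_t^{k-1}\,n\,(d^2/n)^k .$$
The cases $k=1,2$ give the first two bounds in (9).

For $k=4$ and $t=0$, the right side is $\lesssim d^8/n^3\le\kappa/d$. For $k=4$ and $t\ge1$, it is $\lesssim(d^{4r+11/2}+d^{3r+8})/n^3\lesssim\kappa/d$, because $r\ge2$. By (8), the degrees $k\ge6$ contribute $\lesssim nu^{12}$. This equals $d^{12}/n^5$ if $t=0$, and is at most $d^{6r+12}/n^5$ if $t\ge1$. In both cases it is at most $\kappa/d$. ∎

Let $e_i(\sigma)=E_i^{t+1}(\sigma)/E_i^t(\sigma)-1$. This is a centered function of $z_i$, and it depends on the labels only through $\sigma_1,\dots,\sigma_{i-1}$.

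**Lemma 5.** For $t\le r-1$, we have $\mathrm{TV}(P_t,R_t)=o(1)$. With high probability under $R_t$, the transcript is regular and $\sigma$ is typical.

*Proof.* The case $t=0$ is immediate. Assume the claim for some $t\le r-2$. Let $P'$ be obtained by drawing $(\sigma,Z^t)$ from $R_t$, and then drawing round $t+1$ from its conditional law under $P$. Then $\mathrm{TV}(P',P_{t+1})=o(1)$.

Given $Z^t$, the density of $(\sigma,z_1,\dots,z_n)$ under $P'$, with the messages measured against $Q$, is
$$\nu_t(\sigma)\prod_i\frac{F_i^{t+1}(\sigma_i\sigma)}{F_i^t(\sigma_i\sigma)}=\prod_i(1+e_i(\sigma))\,\frac{1+\sigma_i\mu_i^{t+1}(\sigma)}2 .$$
So $P'$ can be generated in the order $z_1,\sigma_1,z_2,\sigma_2,\dots$. It differs from $R_{t+1}$ only in that $z_i$ has density $1+e_i$. By (5) and (9), on $G$ we have $\sum_i\|e_i\|^2\lesssim\kappa/d$, so this sum is at most some $\omega=o(1)$.

Modify $P'$ to follow $R_{t+1}$ from the first $i$ at which the partial sum exceeds $\omega$. This changes $P'$ by $o(1)$ in total variation. By the chain rule, the modified law has relative entropy at most $\omega$ from $R_{t+1}$. Hence $\mathrm{TV}(P',R_{t+1})=o(1)$.

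Regularity is Lemma 2, so it remains to prove typicality at time $t+1$. For $\sigma\in G$, the density of $z_i$ given $\sigma$ under $P'$ has $L^2$ norm at most 3, by (5) and (8). Consider an event contained in $\{\sigma\in G\}$ that has probability at most $n^{-10}$ when $\sigma\sim\nu_t$ and $z_i\sim Q$ are independent. By Cauchy–Schwarz, it has probability at most $3n^{-5}$ under $P'$. We apply this twice.

- By (7), (8) and Markov's inequality, each bound in (T2) fails with probability at most $n^{-10}$ under independence.
- For fixed $z_i$, apply (4) with $H=(\Omega_i^{t+1})^{1/2}B_t$. By (6), outside probability $n^{-10}$ we have $\sigma^\top\Omega_i^{t+1}\sigma\lesssim\|H\|_F^2\lesssim d^{t+2}/n$. This is (T3).

By a union bound, (T2) and (T3) hold with high probability under $P'$, and hence under $R_{t+1}$.

For (T1), work under $R_{t+1}$ and drop the index $t+1$. By (6), $\mu=(B-I)\eta+B\rho$. So (4) and regularity give $|\mu|^2\lesssim I_{t+1}$ with high probability. Moreover,
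$$\log(2^n\nu(\sigma))\le\langle\sigma,\mu\rangle=|\mu|^2+\sum_i\eta_i\mu_i .$$
Stop the last sum just before $\sum_i\mu_i^2$ exceeds its bound. The stopped martingale has second moment $\lesssim I_{t+1}$, and Chebyshev's inequality completes the proof. ∎

From now on, let $t=r-1$. Fix a regular $Z^t$ with $\nu_t(G)=1-o(1)$. By Lemmas 4 and 5, such transcripts have probability $1-o(1)$. Write $\nu=\nu_t$ and $B=B_t$. Let $\sigma^{(2)}=(\sigma_j\sigma_k)_{j<k}$ and $c=((BB^\top)_{jk})_{j<k}$. By regularity,
$$|c|\le\|B-I\|_F(\|B\|+1)\lesssim d^{r-1/2}.\tag{11}$$

We call a function $f(\sigma)$ *negligible* if $\mathbb E_\nu[1_Ge^{af}]\le1+o(1)$ for every fixed real $a$. By Hölder's inequality, sums and constant multiples of negligible functions are negligible.

**Lemma 6.** The following functions are negligible, uniformly in $U$ and $w$:

1. $\sigma^\top U\sigma$, when $U\succeq0$ and $\operatorname{tr}U\lesssim d^{r+2}/n$;
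2. $\langle w,\sigma^{(2)}-c\rangle$, when $|w|\lesssim d^{r+2}/n$.

*Proof.* By (4), both $|H\eta|$ and $|H\eta|^2$ are negligible when $\|H\|_F=o(1)$, even without the indicator of $G$. Part 1 follows from (6), since $\|U^{1/2}B\|_F^2\lesssim\kappa$.

For part 2, write $\langle w,\sigma^{(2)}\rangle=\sigma^\top W\sigma$, with $W$ symmetric and zero on the diagonal. Let $H=B^\top WB$. Then $\|H\|_F\lesssim\kappa$ and $\operatorname{tr}H=\langle w,c\rangle$. Using (6) and $\eta_j^2-1=-\mu_j^2-2\mu_j\eta_j$, we get
$$\sigma^\top W\sigma-\operatorname{tr}H=\sum_j\eta_jh_j-\sum_jH_{jj}\mu_j^2+2\rho^\top H\eta+\rho^\top H\rho,$$
where $h_j=2\sum_{k<j}H_{jk}\eta_k-2H_{jj}\mu_j$.

On $G$ we have $|\rho|\le1$, and $\sum_j\mu_j^4\lesssim(d^{r+1}/n)\,d^r=\kappa$ by (5) and (T1). So the last three terms are negligible. The $h_j$ are predictable, so Hoeffding's lemma and Cauchy–Schwarz give
$$\mathbb E_\nu e^{a\sum\eta_jh_j}\le\big(\mathbb E_\nu e^{2a^2|h|^2}\big)^{1/2}.$$
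Finally, $|h|^2\le8|H'\eta|^2+8\|H\|_F^2$, where $H'$ is the strictly lower triangular part of $H$. So the right side is $1+o(1)$. ∎

**Proof of Theorem 3.** Define
$$\ell_i(\sigma)=\frac{F_i^r(\sigma_i\sigma)}{F_i^{r-1}(\sigma_i\sigma)}-1,\qquad L=\mathbb E_\nu\Big[1_G\prod_i(1+\ell_i(\sigma))\Big].$$
By Lemma 5, we may replace $P_{r-1}$ by $R_{r-1}$. The likelihood ratio of the last round is then $L$ plus a nonnegative term of mean $1-\nu(G)=o(1)$. Since $\mathbb E_tL=\nu(G)$, it suffices to prove $\mathbb E_tL^2\le1+o(1)$.

*Step 1: reduction to two sums.* Let $\sigma,\sigma'$ be independent samples from $\nu$, and let $K_i=\langle\ell_i(\sigma),\ell_i(\sigma')\rangle\ge-1$. Then
$$\mathbb E_tL^2=\mathbb E\Big[1_{G\times G}\prod_i(1+K_i)\Big]\le\mathbb E\big[1_{G\times G}\,e^{\sum_iK_i}\big].$$
Reveal the pairs $(\sigma_i,\sigma_i')$ in order. Averaging $\ell_i(\sigma)$ over $\sigma_i$ gives $e_i(\sigma)$, so the conditional mean of $K_i$ is $k_i=\langle e_i(\sigma),e_i(\sigma')\rangle$. Let $\bar K_i$ be the largest value of $|K_i|$ over the four choices of $(\sigma_i,\sigma'_i)$. It is predictable, so by Hoeffding's lemma $\exp\sum_i(2(K_i-k_i)-2\bar K_i^2)$ has mean at most 1. Cauchy–Schwarz gives
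$$(\mathbb E_tL^2)^2\le\mathbb E\Big[1_{G\times G}\exp\Big(2\sum_ik_i+2\sum_i\bar K_i^2\Big)\Big].\tag{12}$$

*Step 2: the sum of the $k_i$.* On $G$, (9) gives $\sum_i\|\delta_{i,2}\|^2\lesssim\kappa d$, and the higher even degrees contribute $\lesssim\kappa/d$. By (5) and Cauchy–Schwarz, on $G\times G$,
$$\Big|\sum_ik_i-\langle\sigma^{(2)},M_2\sigma'^{(2)}\rangle\Big|\lesssim\kappa,$$
where $M_2$ is the Gram matrix from Lemma 4. For $\sigma'\in G$,
$$|M_2\sigma'^{(2)}|^2\le\|M_2\|\sum_i\|\delta_{i,2}(\sigma')\|^2\lesssim(d^{r+2}/n)^2 .$$
By Lemma 6, for each $\sigma'\in G$ the sum $\sum_ik_i$ equals $\langle M_2c,\sigma'^{(2)}\rangle$ plus a negligible function of $\sigma$.

*Step 3: the sum of the $\bar K_i^2$.* Write $\delta_{i,1}(\sigma)=\Delta_i^\top\sigma$. Let $a=2C_0p$ and $\Omega=\Omega_i^{r-1}$. By Lemma 1, $\operatorname{Cov}(\Delta_i)\preceq aI+\Omega$. Put
$$T=a(aI+\Omega)^{-1},\qquad y_i(\sigma)=(T\Delta_i)^\top\sigma,\qquad J_i=\operatorname{Cov}(T\Delta_i).$$
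Then $J_i\preceq aI$ and $\operatorname{Cov}((I-T)\Delta_i)\preceq\Omega$. For either sign, write
$$F_i^r(\pm\sigma)-F_i^{r-1}(\pm\sigma)=\pm y_i(\sigma)+\delta_{i,2}(\sigma)+w_i^\pm(\sigma).$$

On $G$, the linear part of $w_i^\pm$ has squared norm $\lesssim d^r/n$ by (T3). Its part of degree at least 3 has squared norm $\lesssim u^6\le d^r/n$, by (7) and (8). So $b_i=\|y_i\|+\|\delta_{i,2}\|+\max_\pm\|w_i^\pm\|$ satisfies
$$\max_ib_i^2\lesssim\kappa/d,\qquad\sum_ib_i^2\lesssim d^{r+1}.$$

Expand $K_i$, whose two denominators are at least $1/2$ by (5). Summed over $i$, the squares of the terms containing $\delta_{i,2}$ are $\lesssim(\kappa/d)(\kappa d)$. The squares of the terms containing $w_i^\pm$ sum to $\lesssim d^{r+1}\cdot d^r/n=\kappa$. The only other term is $\pm\langle y_i(\sigma),y_i(\sigma')\rangle=\pm\sigma^\top J_i\sigma'$. Hence, on $G\times G$,
$$\sum_i\bar K_i^2\le32\,\sigma^\top U\sigma+o(1),\qquad U=\sum_iJ_i\sigma'\sigma'^\top J_i .$$
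Since $\operatorname{tr}U\le a\sum_i\|y_i(\sigma')\|^2\lesssim d^{r+2}/n$, this bound is a negligible function of $\sigma$ by Lemma 6.

*Step 4: conclusion.* Integrating over $\sigma$ bounds the right side of (12) by
$$(1+o(1))\,\mathbb E_\nu\big[1_G\exp\big(2\langle M_2c,\sigma'^{(2)}\rangle\big)\big].$$
By (11), $|M_2c|\lesssim d^{r+3/2}/n$ and $\langle M_2c,c\rangle\lesssim d^{2r+1}/n=\kappa$. A last application of Lemma 6 shows that this expression is at most $1+o(1)$. ∎

### A.3 Lower Bound for Recovery

**Proof of Theorem 4.** Fix the public coins. Call a message *$K$-bounded* if changing one entry of the sender's row changes its conditional density by a factor of at most $K$. For the induction, we allow a preamble of $k$ messages, sent one after another by fixed users before round 1. Let $\mathcal I_t(K,k)$ be the supremum of $I(\sigma;Z^t)$ over such protocols with $K$-bounded messages. Comparing with the law of the preamble on the empty graph gives $\mathcal I_0(K,k)\le kd\log K$. We show that
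$$\mathcal I_t(K,k)\le Cd\,\big(\mathcal I_{t-1}(K',k+1)+d\big),\tag{13}$$
where $C$ and $K'$ depend only on $K$, $k$, $t$ and $\gamma$. With Fact 1, this gives $I(\sigma;Z)=O(d^{r+1})$.

The labels are independent, so $I(\sigma;Z^t)\le\sum_iI(\sigma_i;Z^t\mid\sigma_{-i})$. Fix $i$. Let $X=\sigma_{-i}$, and let $Y$ be the row of user $i$.

*Step 1: we may assume that only user $i$ reads $Y$.* Let $q_y$ be the density of a message of a user $j\ne i$ when $Y_j=y$. With $c=1/(2K)$, define
$$\tilde q_y=q_y+c\,(q_y-q_{1-y}).$$
This is a density between $q_y/2$ and $2q_y$, so it is $4K$-bounded in the other entries. Also $q_y=(1-\phi)\tilde q_y+\phi\,\tilde q_{1-y}$ for $\phi=c/(1+2c)$.

Let user $i$ begin by publishing $k+t$ independent copies of $Y$, with each bit flipped with probability $\phi$. For each of its messages, user $j$ applies $\tilde q$ to a fresh noisy copy of $Y_j$. The original transcript keeps its joint law with $\sigma$. The new protocol has one more preamble message, and all its messages are $K'$-bounded for a constant $K'$.

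Let $\Pi^-$ be the new transcript through round $t-1$. Let $\Pi$ also include the round-$t$ message of user $i$. Given $(X,\Pi)$, the other messages of round $t$ are independent of $\sigma_i$. Given $(X,Y)$, the density of $\Pi$ factors as $f(\Pi,X)h(\Pi,Y)$, where changing one entry of $Y$ changes $h$ by a bounded factor.

*Step 2: reduction to single pairs.* By the symmetry $\sigma\mapsto-\sigma$, we may condition on $\sigma_i=1$. The pairs $(X_j,Y_j)$ are then i.i.d. Let $P^0$ be the law obtained when $Y$ is instead drawn independently of $X$, with the same marginal. Put $U_j=(\Pi,X_{<j},Y_{>j})$. Following [7],
$$\mathrm{KL}(P_{X\Pi}\|P^0_{X\Pi})\le I(X;Y)-I(X;Y\mid\Pi)\le\sum_j\big(I(X_j;Y_j)-I(X_j;Y_j\mid U_j)\big).\tag{14}$$
For the first inequality, the divergence between the two laws of $(X,Y,\Pi)$ is $I(X;Y)$. Under $P^0$, the law of $Y$ given $(X,\Pi)$ does not depend on $X$, so the conditional divergence of $Y$ is at least $I(X;Y\mid\Pi)$. The second inequality is the chain rule. The left side of (14) is an upper bound on $I(\sigma_i;Z^t\mid\sigma_{-i})$.

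*Step 3: one pair.* Given $U_j$, the law of $(X_j,Y_j)$ is its prior law multiplied by a function of $X_j$ and a function of $Y_j$. The ratio $b$ of the values of the second function at 1 and at 0 is bounded above and below by positive constants. So
$$\Pr[Y_j=1\mid X_j,U_j]=bp\,(1+\gamma X_j)(1+O(p)).$$
Let $w=\mathbb E[X_j\mid U_j]$. Dropping the nonnegative contribution of $Y_j=0$,
$$I(X_j;Y_j\mid U_j)\ge\mathbb E\Big[Y_j\log\frac{1+\gamma X_j}{1+\gamma w}\Big]-O(p^2).$$
Also $I(X_j;Y_j)=\mathbb E[Y_j\log(1+\gamma X_j)]+O(p^2)$. So the $j$th term of (14) is at most
$$\gamma\,\mathbb E[Y_jw]+O(p^2)=\gamma p\,\mathbb E[bw]+\gamma^2p\,\mathbb E[bw^2]+O(p^2).$$
Since $0=\mathbb E[Y_j(X_j-\gamma)]=p(1-\gamma^2)\,\mathbb E[bw]+O(p^2)$, we have $\mathbb E[bw]=O(p)$. By Pinsker's inequality, $\mathbb Ew^2\le2I(X_j;U_j)$. The $j$th term is therefore at most $Cp\,I(X_j;U_j)+Cp^2$.

*Step 4: summing.* By the chain rule,
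$$\sum_jI(X_j;U_j)\le I(X;\Pi,Y)=I(X;\Pi^-)+I(X;Y\mid\Pi^-).$$
The first term is at most $\mathcal I_{t-1}(K',k+1)$. The second is at most $I(X;Y)=O(d)$, by the first inequality of (14) applied to $\Pi^-$. Hence (14) is at most $Cp\,(\mathcal I_{t-1}(K',k+1)+d)$. Summing over $i$ proves (13).

Finally, $\mathbb E\exp(\langle v,\sigma\rangle^2/4n)\le\sqrt2$ for every fixed $v\in\{\pm1\}^n$. The variational formula for relative entropy gives $\mathbb E\langle\hat\sigma,\sigma\rangle^2\le4n\,(I(\sigma;Z)+1)$. ∎

## References

[1] M. Arcones and E. Giné. On decoupling, series expansions, and tail behavior of chaos processes. *Journal of Theoretical Probability*, 1993.

[2] A. Chakraborty, S. Chatterjee, and S. Nandy. PriME: Privacy-aware membership profile estimation in networks. Preprint, 2024.

[3] H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, and S. Tiegel. Private estimation algorithms for stochastic block models and mixture models. arXiv:2301.04822, 2023.

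[4] X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[5] L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, and S. Yu. Differential privacy from locally adjustable graph algorithms. *FOCS*, 2022.

[6] T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263, 2023.

[7] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[8] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

[9] J. Hehir, A. Slavković, and X. Niu. Consistent spectral clustering of network block models under local differential privacy. *Journal of Privacy and Confidentiality*, 12(2), 2022.

[10] J. Imola, T. Murakami, and K. Chaudhuri. Locally differentially private analysis of graph statistics. *USENIX Security*, 2021.

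[11] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[12] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[13] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model, *Probability Theory and Related Fields*, 2015; A proof of the block model threshold conjecture, *Combinatorica*, 2018.

[14] S. Mukherjee and V. Suppakitpaisarn. Locally differentially private graph clustering via the power iteration method. Preprint, 2025.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[17] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[18] Z. Qin, T. Yu, Y. Yang, I. Khalil, X. Xiao, and K. Ren. Generating synthetic decentralized social graphs with local differential privacy. *CCS*, 2017.

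[19] M. Seif, D. Nguyen, A. Vullikanti, and R. Tandon. Differentially private community detection for stochastic block models. *ICML*, 2022.

[20] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
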